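# Counting the Layer Orders of a Random ResNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ResNet of depth $L$ with i.i.d. weights and residual scaling $L^{-\beta}$ explodes, stays random, or tends to the identity according to whether $\beta$ is below, at, or above $1/2$. Permuting its layers gives $L!$ networks with the same law. We ask how finely their outputs fill the space. For ReLU and leaky ReLU blocks and every $\beta\in(0,1)$, we show that, to leading exponential order, they fill it as well as $L!$ independent random points would. Any prescribed Borel set $E$ within a compact set of non-degenerate configurations is reached, with high probability, by at least $\lfloor L!\,|E|\,e^{-O(L\log\log L)}\rfloor$ orders. Consequently, for $n$ inputs with generic labels in $\mathbb R^{n_{\rm out}}$, the best order has squared loss $(L!)^{-2/(nn_{\rm out})+o(1)}$. At the level of hidden states, a single draw of the weights attains the optimal exponent for all inputs and targets in a compact set at once. No weight is modified, and every layer is used exactly once.

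## 1. Introduction

We first explain where the question comes from, then describe the results and compare them with the literature.

### 1.1 The Order of the Layers in a Deep ResNet

Marion, Fermanian, Biau, and Vert (2025) study the recurrence

$$h_{k+1}=h_k+L^{-\beta}V_{k+1}\sigma(W_{k+1}h_k),\qquad 0\le k\le L-1.\tag{1}$$

For i.i.d. weights and a large enough width, they prove that the network explodes if $\beta<1/2$, is non-degenerate if $\beta=1/2$, and approaches the identity if $\beta>1/2$. They also show that the critical exponent changes when the weights vary smoothly with $k$. The way the layers are arranged along the depth therefore matters, and not only their values.

This suggests freezing the values and regarding the arrangement as a parameter. It carries $\log L!\sim L\log L$ units of information, and we ask how much of this information reaches the output.

There are reasons to expect a large loss. Neighboring layers commute up to $O(L^{-2\beta})$. The sum of the residual branches does not depend on the order. All $L!$ outputs are functions of only $O(L)$ random numbers. Finally, the three regimes above hold for most orders, so that most outputs cluster near the input when $\beta>1/2$ and escape to infinity when $\beta<1/2$. We prove that, to leading order, nothing is lost.

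### 1.2 Our Contributions

*Counting orders.* In Section 2, we bound from below the number of orders that send $n$ given inputs into a given set. The bound depends on the set only through its volume, and it is non-trivial down to volume $(L!)^{-1+o(1)}$. This exponent is optimal, and it is the same in the three regimes.

*Fitting data by reordering.* In Section 3, we deduce the exact leading term of the logarithm of the smallest loss over all orders. We then prove a uniform result, in which the inputs and targets may be chosen after the weights have been drawn.

### 1.3 Related Work

The dependence of (1) on correlations along the depth is studied further by Benning et al. (2026). Veit et al. (2016) reorder the blocks of trained ResNets experimentally, and Park (2026) reconstructs a trained network from its shuffled layers. For matrices at scaling $1/L$, Anshelevich and Pritchett (2023) and Anshelevich and Nguyen (2025) prove that most orders give nearly the same product. We are concerned instead with the fine structure of the set of all orders.

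Frozen blocks are known to be expressive if they can be reused. Cuchiero et al. (2020) interpolate finite datasets with five fixed vector fields, and Marcotte and Bruna (2026) do so with two random attention blocks. The latter also prove exact interpolation by bias-free ReLU ResNets on the configuration space used below. Both works tune real gains, so the question of resolution does not arise. Cai (2024) approximates diffeomorphisms by arbitrarily long words in a designed finite alphabet. Permuting weights within a layer was proposed by Qiu and Suda (2020), and Cai et al. (2025) prove that it yields universal approximation in dimension one.

The closest quantitative result is due to Lueker (1998): the subset sums of $L$ random numbers approximate every point of an interval within $e^{-cL}$. It underlies the strong lottery ticket theorem of Pensia et al. (2020). Narayanan (2018) constructs nets of compact Lie groups from random words with repeated letters. In our setting the maps are non-linear, and none may be dropped, repeated, or inverted. The accuracy is $e^{-cL\log L}$, with the optimal constant $c$.

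Our proof borrows three ideas: the commutator argument of the Chow–Rashevskii theorem, Lueker's volume-growth argument, and the repeated squaring of an uncovered fraction, as in Babai and Erdős (1982). Its main new ingredient is a second moment estimate over permutations.

## 2. Counting Layer Orders at Initialization

### 2.1 Model and Assumptions

*Model.* A layer is a pair $\theta=(V,W)$ of $d\times d$ matrices. With $\alpha=L^{-\beta}$, we set

$$f_\theta(h)=V\sigma(Wh),\qquad \phi_\theta=\mathrm{id}+\alpha f_\theta,\qquad \Phi_\pi=\phi_{\theta_{\pi(L)}}\circ\cdots\circ\phi_{\theta_{\pi(1)}},$$

where $\pi$ is a permutation of $\{1,\dots,L\}$.

Fix $n\ge1$ and let $D=nd$. The maps above act componentwise on configurations $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n=\mathbb R^D$. They are positively homogeneous, so we work in

$$\mathcal M=\{x\in\mathbb R^D:\text{ the }x_i\text{ are non-zero and pairwise non-collinear}\}.$$

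We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\mathbb B(z,r)$ for open balls, and $|E|$ for Lebesgue measure.

*Assumptions.* The following hold throughout.

- $(A_1)$ The entries of $V_1,W_1,V_2,W_2,\dots$ are i.i.d. and sub-Gaussian. Their density is even, bounded, and bounded away from zero near the origin.
- $(A_2)$ One has $d\ge3$, $0<\beta<1$, and $\sigma(t)=\max(t,st)$ for some $s\in[0,1)$.

This covers the Gaussian and uniform initializations of the model `res-3` of Marion et al. (2025), and of their model `res-2` with a leaky ReLU. The set $\mathcal M$ is open and has full measure. It is connected, because its complement is an algebraic set of codimension at least $d-1\ge2$.

### 2.2 Probabilistic Bounds on the Number of Orders

The quantity of interest is

$$\mathcal N_L(x,E)=\#\{\pi:\Phi_\pi(x)\in E\}.$$

**Proposition 1.** *Let $\mathcal K\subset\mathcal M$ be compact. There is a constant $C$ such that, for all large $L$, every $x\in\mathcal K$, and every Borel set $E\subset\mathcal K$, with probability at least $1-C/L^2$,*

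$$\mathcal N_L(x,E)\ge\big\lfloor e^{-CL\log\log L}\,L!\,|E|\big\rfloor .$$

The set $E$ is deterministic, but it may depend on $L$ and have any shape. The factor $L!\,|E|$ cannot be improved. Indeed, whatever the weights,

$$\int_{\mathbb R^D}\mathcal N_L(x,E+y)\,dy=L!\,|E|.$$

In particular, if $|E|\ll1/L!$, the translates of $E$ that are reached form a set of vanishing volume.

**Remark 2.** The conditions $\beta<1$ and $s<1$ cannot be dropped. If $\beta\ge1$, every $\Phi_\pi$ has Lipschitz constant at most $\exp(L^{-1}\sum_k\|V_k\|\|W_k\|)$, so distant sets are missed. If $s=1$, then $\Phi_\pi$ is linear and its determinant does not depend on $\pi$. For $n\ge d$, all outputs then have the same value of $\det(y_1,\dots,y_d)$.

The proof builds the network from the output to the input, and follows the set of states from which $E$ can be reached. A vanishing fraction of the layers is used for control. The others are divided into groups of size about $\log^5L$, which can be done in $(L!)^{1-o(1)}$ ways.

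After each group we insert a few layers that are never moved. Two different divisions enter one such insertion at slightly different states. Its weights occur nowhere else in either network, so they give the two outputs a bounded joint density, even though the networks share all their layers. A second moment estimate then enlarges $E$ from volume $(L!)^{-1+o(1)}$ to volume $e^{-o(L)}$. Exchanging neighboring layers increases the volume further, until almost all of $\mathcal K$ is covered.

## 3. Fitting Data by Reordering

### 3.1 The Smallest Training Loss

We now add input and output layers $A\in\mathbb R^{d\times n_{\rm in}}$ and $B\in\mathbb R^{n_{\rm out}\times d}$, which are held fixed. For data $(x_i,y_i)\in\mathbb R^{n_{\rm in}}\times\mathbb R^{n_{\rm out}}$, let

$$\mathscr L(\pi)=\sum_{i=1}^n\|B\Phi_\pi(Ax_i)-y_i\|^2.$$

**Corollary 3.** *Assume that $(Ax_1,\dots,Ax_n)\in\mathcal M$ and that $B$ has rank $n_{\rm out}$. For Lebesgue-almost every $(y_1,\dots,y_n)$, almost surely,*

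$$\log\min_\pi\mathscr L(\pi)=-\frac{2}{n\,n_{\rm out}}\,L\log L+O(L\log\log L).$$

The leading term does not depend on the scaling, the width, or the law of the weights. Each layer contributes $(1+o(1))\log_2L$ bits of accuracy, shared among the $n\,n_{\rm out}$ output coordinates.

### 3.2 Bounds That Are Uniform in the Data

In Proposition 1, the exceptional event depends on $x$ and $E$. For balls, this dependence can be removed.

**Proposition 4.** *Let $\mathcal K\subset\mathcal M$ be compact with $|\mathcal K|>0$. There are $c,C>0$ such that, for all large $L$, with probability at least $1-C/L^2$,*

$$c\,(L!)^{-1/(nd)}\le\max_{x,y\in\mathcal K}\ \min_\pi\|\Phi_\pi(x)-y\|\le e^{CL\log\log L}\,(L!)^{-1/(nd)}.$$

These results hold for fixed $n$ and $d$, and they do not provide an efficient algorithm for finding the order. The true size of the second-order term, and the accuracy attainable in polynomial time, remain open.

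## Appendix A. Proofs

Set $\ell=\log L$, and take $L$ large. Constants $c,C$ may change from line to line, and never depend on $L$ or $E$. A quantity is *negligible* if it is $O(L^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Such bounds are uniform over the deterministic sets, points, and orders involved.

### A.1 Conventions and Building Blocks

*Truncation.* Let $\mu$ be the law of a layer, and let $w$ denote the first row of $W$. Let $\mu_L$ be $\mu$ conditioned on

$$\|V\|\le\ell,\qquad\|W\|\le\ell,\qquad\|w\|\ge1/L.$$

By $(A_1)$, the laws $\mu^{\otimes L}$ and $\mu_L^{\otimes L}$ differ by $O(L^{1-d})=O(L^{-2})$ in total variation. We therefore work under $\mu_L$, for which $V$ is still symmetric and independent of $W$.

Each $f_\theta$ is now $\ell^2$-Lipschitz, so each $\phi_\theta$ is a homeomorphism. A composition $\Psi$ of $m$ layers satisfies

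$$\mathrm{Lip}(\Psi^{\pm1})\le e^{2m\alpha\ell^2},\qquad\|\Psi^{\pm1}(z)-z\|\le(e^{2m\alpha\ell^2}-1)\|z\|.\tag{2}$$

Put $\Lambda=\exp(2L\alpha\ell^2)$. Since $0<\beta<1$, the quantity $\log\Lambda$ is $o(L)$ and exceeds every fixed power of $\ell$.

*Extraction.* Fix an open ball $\Omega_0\subset\mathbb R^{d\times d}$ centered at $0$ such that the density of $\mu$ is bounded below on $\Theta_0=\Omega_0^2$. A law is *available* if it is uniform on an open subset of $\Theta_0$ where $\|w\|$ is bounded away from zero.

For finitely many fixed available laws $\nu_j$, we have $\mu_L\ge c\sum_j\nu_j$. A layer can thus be sampled by first drawing a label, which equals $j$ with probability $c$, in which case the layer is drawn from $\nu_j$. Given the labels, the layers are independent. Among $m\ge\lfloor\sqrt L\rfloor$ layers, w.o.p. each label occurs at least $cm/2$ times. We *extract* layers by selecting them according to their labels.

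*Blocks.* A *block* is a set of layers with a list of allowed orders, called its *settings*. The *preimage* of a set under a block is the union of its preimages under all settings. The next four lemmas are proved in Appendix B.

**Lemma 5 (Averaging).** *Consider $m\le\ell^6/\alpha$ independent layers with $\|V\|,\|W\|\le\ell$ and $\mathbb E(V\mid W)=0$. W.o.p., for all $k\le m$ and all $h$,*

$$\|\phi_{\theta_k}\circ\cdots\circ\phi_{\theta_1}(h)-h\|\le\alpha^{1/4}\|h\|.$$

**Lemma 6 (Routers).** *Let $\mathcal K\subset\mathcal M$ be compact and $\eta>0$. There are constants $t_*,N$ such that, w.o.p., $\lceil t_*/\alpha\rceil$ independent layers of law $\mu_L$ admit $N$ orders $R_1,\dots,R_N$ with the following property. For all $x,y\in\mathcal K$, some $i$ satisfies*

$$\|R_i(x)-y\|<\eta\quad\text{and}\quad\|R_i^{-1}(y)-x\|<\eta.$$

**Lemma 7 (Mixers and switches).** *Let $p\in\mathcal M$. There are $\rho,c_0>0$ and two blocks, each made of a fixed number of independent layers with available laws, as follows.*

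*(i) The mixer has one setting, and its layers satisfy $\mathbb E(V\mid W)=0$. On $\mathbb B(p,\rho)$ it coincides with a linear map $S$. For $y\in\mathbb B(p,\rho)$, the density of $Sy$ is at most $L^C$. If also $y'\in\mathbb B(p,\rho)$ and*

$$\mathrm{dist}(y_i',\mathbb Ry_i)\ge\delta\quad\text{for all }i,\tag{3}$$

*then the density of $(Sy,Sy')$ is at most $L^C\delta^{-D}$.*

*(ii) The switch has two settings. On $\mathbb B(p,\rho)$ they coincide with linear maps $T_0,T_1=I+O(\alpha)$ of equal determinant. For $z\in\mathbb B(p,\rho)$ and $H\in\{T_1T_0^{-1},T_1^{-1}T_0\}$, the density of $Hz$ is at most $C\alpha^{-2D}$ everywhere, and at least $c_0\alpha^{-2D}$ on $\mathbb B(z,c_0\alpha^2)$.*

**Lemma 8 (Amplification).** *Let $p\in\mathcal M$ and $k=\lceil\alpha^{-1/2}\rceil$. There are $c_1>0$ and a fixed parallelepiped $Q$ centered at $0$, with $|Q|>0$, such that the following holds for every small enough fixed $\rho$.*

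*(i) Let $U\subset\mathbb B(p,\rho/2)$ have positive volume, and let $U'$ be its preimage under $k$ consecutive independent switches at $p$. W.o.p., there are $z\in\mathbb B(p,2\rho/3)$ and a set $\Pi$ with $z+\alpha^2Q\subset\Pi\subset\mathbb B(p,\rho)$ such that*

$$|\Pi\setminus U'|\le e^{-c_1k}\,\frac{|\Pi\cap U'|}{|U|}.$$

*(ii) There are $r_*>0$ and a block, the expander, with at most $L^C$ settings and $O(1/\alpha)$ layers drawn from finitely many available laws. For every $z\in\mathbb B(p,2\rho/3)$, the preimage of $z+\alpha^2Q$ under this block contains a ball of radius $r_*$ centered in $\mathbb B(p,\rho)$.*

Both propositions rest on the following lemma, proved in Section A.5.

**Lemma 9.** *Let $\mathcal K\subset\mathcal M$ be compact. There is $C_0$ with the following property. Suppose that at most $\sqrt L$ layers are removed or frozen at deterministic values in the support of $\mu_L$, and that the others are i.i.d. with law $\mu_L$. Let $E\subset\mathcal K$ be a Borel set with*

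$$|E|\ge v_L:=e^{C_0L\log\ell}/L!.$$

*Then the set of $x\in\mathcal K$ that no order of the layers present maps into $E$ has negligible expected volume.*

### A.2 Proof of Proposition 1

Enlarge $\mathcal K$ so that it contains a neighborhood of the original compact set, and suppose first that $|E|\ge v_L$. From the first $\lfloor\sqrt L\rfloor$ layers, extract a mixer whose ball contains $x$. Finitely many base points suffice by compactness.

Condition on the labels and on the other layers among these $\lfloor\sqrt L\rfloor$. Apply Lemma 9 to all layers outside the mixer, and place the mixer first. The point $Sx$ lies in $\mathcal K$, has density at most $L^C$, and is independent of the exceptional set of the lemma. Hence $\mathcal N_L(x,E)\ge1$ w.o.p.

A general $E$ contains $\lfloor|E|/v_L\rfloor$ disjoint Borel sets of volume $v_L$. The expected fraction of them that are missed is negligible. By Markov's inequality, w.o.p. at least half of them are reached, so $\mathcal N_L(x,E)\ge\lfloor|E|/(2v_L)\rfloor$. Undoing the truncation costs $O(L^{-2})$. ∎

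### A.3 Proof of Corollary 3

Let $m=n\,n_{\rm out}$. Since $\mathcal M$ has full measure, almost every label vector is of the form $(Bz_i)_i$ with $z\in\mathcal M$. Fix a closed ball around $z$ inside $\mathcal M$. For small $\varepsilon$, the points $h$ of this ball with $\sum_i\|Bh_i-y_i\|^2\le\varepsilon^2$ have volume at least $c\varepsilon^m$. Proposition 1 and the Borel–Cantelli lemma give $\min_\pi\mathscr L(\pi)\le e^{CL\log\ell}(L!)^{-2/m}$ for all large $L$.

Conversely, for any weights, the label vectors within distance $(L^2L!)^{-1/m}$ of one of the $L!$ outputs have volume $O(L^{-2})$. This is summable, so the Borel–Cantelli lemma and Fubini's theorem give the matching lower bound. Finally, $\log L!=L\ell+O(L)$. ∎

### A.4 Proof of Proposition 4

For the lower bound, note that $L!$ balls of radius $r$ can cover $\mathcal K$ only if $CL!\,r^D\ge|\mathcal K|$.

For the upper bound, by compactness it suffices to treat $x\in\mathbb B(x^0,\rho/4)$ and $y\in\mathbb B(y^0,\rho/4)$. Here $x^0,y^0\in\mathcal M$, and $\rho$ is small enough for Lemma 7 to apply at both points. We may assume that $\mathcal K$ contains the balls of radius $2\rho$ around them.

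Let $j_*=\lceil3\ell\rceil$, and define $\varepsilon$ by $|\mathbb B(0,\varepsilon)|=v_L$. From the first $\lfloor\sqrt L\rfloor$ layers, extract $j_*$ switches at $x^0$ and $j_*$ switches at $y^0$. Start with all the other layers. At step $j$, add a switch $(T_0,T_1)$ at $x^0$ on the input side, and a switch $(\tilde T_0,\tilde T_1)$ at $y^0$ on the output side.

Put $\rho_j=\rho(1-j/(2j_*))$. Let $Z_j$ be the set of pairs $(x,y)\in\mathbb B(x^0,\rho_j)\times\mathbb B(y^0,\rho_j)$ such that no order of the layers present after step $j$ maps $x$ within $2^j\varepsilon$ of $y$. Applying Lemma 9 with $E=\mathbb B(y,\varepsilon)$ and integrating over $y$, we find that $\mathbb E|Z_0|$ is negligible.

A switch is $2$-Lipschitz and moves points by $O(\alpha)\ll\rho_{j-1}-\rho_j$. So, if $(x,y)\in Z_j$, both $(T_0x,\tilde T_0^{-1}y)$ and $(T_1x,\tilde T_1^{-1}y)$ belong to $Z_{j-1}$. A change of variables gives

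$$|Z_j|\le2\,\big|\{(z,z')\in Z_{j-1}:(T_1T_0^{-1}z,\ \tilde T_1^{-1}\tilde T_0z')\in Z_{j-1}\}\big|.$$

The two new switches are independent of each other and of $Z_{j-1}$. By Lemma 7(ii), the conditional expectation of the right-hand side is at most $C\alpha^{-4D}|Z_{j-1}|^2\le L^{4D}|Z_{j-1}|^2$.

Set $\zeta_j=L^{4D+3}|Z_j|$. By Markov's inequality, with probability $1-O(\ell L^{-3})$, we have $\zeta_0\le1/e$ and $\zeta_j\le\zeta_{j-1}^2$ for all $j$. Then

$$|Z_{j_*}|\le\exp(-2^{j_*})\le e^{-L^2}<v_L^2.$$

Thus, for every pair $(x,y)$ under consideration, $\mathbb B(x,\varepsilon)\times\mathbb B(y,\varepsilon)$ contains a pair outside $Z_{j_*}$. By (2), the order that works for this pair satisfies

$$\|\Phi_\pi(x)-y\|\le(\Lambda+2^{j_*}+1)\,\varepsilon\le e^{CL\log\ell}(L!)^{-1/D}.\qquad∎$$

### A.5 Proof of Lemma 9

*Step 0: assigning roles to the layers.* For each of the $2d$ signed basis vectors $e$ of $\mathbb R^d$, choose $p_e\in\mathcal M$ with all components within $1/(4\sqrt d)$ of $e$. Let $p$ be one of these points. Choose $\rho\le1/(4\sqrt d)$ so small that the closed balls of radius $\rho$ around the $p_e$ lie in $\mathcal M$, that Lemma 7 applies at every $p_e$, and that Lemma 8 applies at $p$. Enlarge $\mathcal K$ to contain these balls. Routers refer to this $\mathcal K$ and to $\eta=\min(\rho/4,r_*)$.

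Divide the random layers, according to their indices, into three parts:

- $\lfloor L\alpha/\ell\rfloor$ routers, which contain $O(L/\ell)$ layers and have at most $N^{L\alpha}\le\Lambda$ joint settings;
- a *reserve* of $\lceil L/\ell^4\rceil$ layers;
- the *bulk*, made of the remaining $L_0=L-O(L/\ell)$ layers.

The *class* of a bulk layer is the vector $e$ maximizing $w\cdot e$. Since $w\cdot e\ge\|w\|/\sqrt d$, a layer of class $e$ satisfies

$$w\cdot h\ge\frac{\|w\|}{2\sqrt d}\ge\frac cL\qquad\text{whenever }\|h-e\|\le\frac1{2\sqrt d}.\tag{4}$$

The classes are equally likely, by symmetry. Set

$$g=\lceil\ell^5\rceil,\qquad b=\Big\lfloor\frac{L_0/(2d)-L^{2/3}}{g}\Big\rfloor .$$

W.o.p. each class has at least $gb$ layers, and we retain the first $gb$.

From the reserve, extract $b$ mixers at each $p_e$, one expander, and $(j_*+1)k$ switches at $p$, where now $j_*=\lceil L\alpha/\ell^5\rceil$ and $k=\lceil\alpha^{-1/2}\rceil$. This requires $O(L/\ell^5)$ layers, so it succeeds w.o.p. The unused reserve and bulk layers, together with the frozen ones, are the *leftovers*. There are at most $2L/\ell^4$ of them.

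We condition on the labels, the routers, the expander, the leftovers, and the matrices $W$ of the bulk. We assume that the events above hold and that all routers satisfy Lemma 6. The matrices $V$ of the retained layers, the mixers, and the switches remain independent, with their original laws.

*Step 1: placing the leftovers.* Steps 2 and 3 use $O(L\alpha/\ell^5)$ routers, so at least $L\alpha/(2\ell)$ routers are spare. Distribute the leftovers evenly, placing a run of $O(1/(\alpha\ell^3))$ of them just before each spare router. By (2), such a run and its inverse move bounded points by $O(1/\ell)$.

These runs and routers form the end of the network. Going backward from any point of $\mathcal K$, set each router so that the state returns to $\mathbb B(p,\rho/4)$. This shows that every point of $\mathcal K$ has a preimage in $\mathcal K$ under some setting. The part $E'$ of the preimage of $E$ lying in $\mathcal K$ therefore satisfies

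$$|E'|\ge\Lambda^{-D-1}|E|.\tag{5}$$

Under our conditioning, $E'$ is deterministic.

*Step 2: the second moment over permutations.* A *plan* $u$ is an ordered partition of the retained layers of each class into $b$ groups of size $g$. Listing the classes in a fixed order gives groups $G_1,\dots,G_{2db}$. Write $\phi_G$ for the composition of the layers of $G$ in increasing order of index. The number of plans is $P=((gb)!/(g!)^b)^{2d}$, and

$$\log P\ge2dgb\,(\log b-1)\ge L\ell-CL\log\ell .$$

By (5), $m:=P|E'|\ge1$ if $C_0$ is large enough.

*Level* $j$ consists of $\phi_{G_j}$ followed by a mixer at $p_e$, where $e$ is the class of $G_j$. Each level has its own mixer, which is the same for all plans. Divide the levels of each class into $\lceil b\alpha\rceil$ segments of at most $\lceil1/\alpha\rceil$ consecutive levels, and put a router after each segment. For a plan $u$ and a joint setting $\gamma$ of these routers, let $\Psi_{u,\gamma}$ be the resulting map.

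Put $\delta=L^{-2g}$. A trajectory through $\Psi_{u,\gamma}$ is *good* if, at every level $j$, the state $y$ entering the mixer satisfies:

- (a) $y\in\mathbb B(p_e,\rho/2)$;
- (b) for every set $G'\ne G_j$ of $g$ retained layers of class $e$, the point $y'=\phi_{G'}\circ\phi_{G_j}^{-1}(y)$ satisfies (3).

Under (a), the passage from $y$ to $y'$ stays in $\mathbb B(p_e,\rho)$, by (2). Let $U_{u,\gamma}\subset\mathcal K$ be the set of starting points of good trajectories that end in $E'$.

*Most backward trajectories are good.* Fix $u$ and $z\in E'$. Go backward from $z$, giving each router its first setting that brings the state into $\mathbb B(p_e,\rho/4)$, where $e$ is the class of the adjacent segment on its input side. A segment has at most $\ell^6/\alpha$ layers, so Lemma 5 shows that w.o.p. (a) holds at all levels.

To check (b), fix $j$, $G'$, and $i\le n$, and choose a layer $\theta=(V,W)$ in $G_j\setminus G'$. The state $y$ is determined by $z$ and by later layers, so it does not depend on $V$. Condition on everything except $V$, and suppose that $y$ satisfies (a). We can write

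$$y_i'=\Psi(h),\qquad h=\phi_\theta^{-1}(h^0),$$

where $h^0$ and $\Psi$ do not depend on $V$, and $\mathrm{Lip}(\Psi^{-1})\le2$.

Let $v$ be the first column of $V$, and let $V'$ be $V$ with this column set to zero. The point $h$ lies in the ball appearing in (4), so the equation $\phi_\theta(h)=h^0$ gives

$$v=\frac{h^0-h-\alpha V'\sigma(Wh)}{\alpha\,w\cdot h}.$$

For fixed $V'$, the right-hand side is a $CL^2$-Lipschitz function of $h$ on that ball. The density of $V$ is at most twice the untruncated product density, under which $v$ has a bounded density and is independent of $V'$. It follows that $h$, and hence $y_i'$, has density at most $CL^{2d}$.

The points of $\mathbb B(0,2)$ within $\delta$ of the line $\mathbb Ry_i$ have volume at most $C\delta$. A union bound over $j$, $G'$, and $i$ gives the failure probability $CL^{1+g+2d}\delta$, which is negligible.

Now sum over $u$, integrate over $z$, and apply Markov's inequality. W.o.p.,

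$$\sum_u\Big|\bigcup_\gamma\Psi_{u,\gamma}(U_{u,\gamma})\Big|\ge\frac m2 .$$

By (2) and the pigeonhole principle, a single setting $\gamma$ then satisfies

$$\sum_u|U_{u,\gamma}|\ge m\,\Lambda^{-D-2}.\tag{6}$$

*Different plans overlap little.* Fix any $\gamma$, two plans $u\ne u'$, and $x\in\mathcal K$. Let $j$ be the first level at which the plans differ. The two forward trajectories from $x$ agree until that level. They therefore enter its mixer at points $y$ and $y'=\phi_{G_j'}\circ\phi_{G_j}^{-1}(y)$, where $G_j'$ is the $j$-th group of $u'$.

Let $\Psi,\Psi'$ be the parts of the two maps that follow this mixer. None of $y,y',\Psi,\Psi'$ depends on the mixer. If $x\in U_{u,\gamma}\cap U_{u',\gamma}$, then $y$ and $y'$ lie in $\mathbb B(p_e,\rho)$ and satisfy (3), and

$$(Sy,Sy')\in\Psi^{-1}(E')\times\Psi'^{-1}(E').$$

Conditioning on everything except the mixer, we obtain from Lemma 7(i) and (2) that

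$$\mathbb P(x\in U_{u,\gamma}\cap U_{u',\gamma})\le L^C\delta^{-D}\Lambda^{2D}|E'|^2\le\Lambda^{2D+1}|E'|^2 .$$

Integrate over $x$, sum over $u\ne u'$ and $\gamma$, and apply Markov's inequality. The diagonal terms satisfy $\sum_u|U_{u,\gamma}|\le m\Lambda^D$. Thus, w.o.p., for all $\gamma$,

$$\sum_{u,u'}|U_{u,\gamma}\cap U_{u',\gamma}|\le m^2\Lambda^{2D+4}.\tag{7}$$

For the setting in (6), let $U=\bigcup_uU_{u,\gamma}$. The Cauchy–Schwarz inequality gives

$$|U|\ge\frac{\big(\sum_u|U_{u,\gamma}|\big)^2}{\sum_{u,u'}|U_{u,\gamma}\cap U_{u',\gamma}|}\ge\Lambda^{-4D-8}.$$

Every point of $U\subset\mathcal K$ is mapped into $E$ by some order of the layers placed so far.

*Step 3: filling the space.* A *round* prepends a router, and then $k$ fresh switches. Let $U\subset\mathcal K$ be the current set, and let $\tilde U$ be the part of its preimage under the router that lies in $\mathbb B(p,\rho/2)$. Since $U\subset\bigcup_iR_i(\tilde U)$, we have $|\tilde U|\ge e^{-C\ell^2}|U|$.

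Apply Lemma 8(i) to $\tilde U$, conditionally on the layers already placed, and take $\Pi\cap U'$ as the new current set. As $|\Pi|\ge c\alpha^{2D}$ and $k$ exceeds every power of $\ell$, w.o.p.

$$|\Pi\cap U'|\ge\frac{|\Pi|}{2}\min\big(1,e^{c_1k}|\tilde U|\big)\ge\min\big(L^{-2D},\,e^{c_1k/2}|U|\big).$$

Since $j_*k\gg\log\Lambda$, the volume is at least $L^{-2D}$ after $j_*$ rounds. In one more round, Lemma 8(i) gives w.o.p. a set $z+\alpha^2Q$ from which $E$ can be reached, except on a subset of volume at most $e^{-c_1k/2}$.

Finally, prepend the expander and one more router. The router can send any $x\in\mathcal K$ into the ball of Lemma 8(ii), and the expander can then send it into $z+\alpha^2Q$. Together they have $O(1/\alpha)$ layers and at most $L^C$ settings. By (2), the points of $\mathcal K$ from which $E$ cannot be reached have volume at most $L^Ce^{C\ell^2}e^{-c_1k/2}$, which is negligible.

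Every layer has now been placed exactly once. The failure events have negligible total probability, and on them the exceptional volume is at most $|\mathcal K|$. ∎

## Appendix B. Construction of the Blocks

We start with two elementary facts. A layer $\theta$ is *regular at* $p\in\mathcal M$ if no coordinate of any $Wp_i$ vanishes. In that case $f_\theta$ coincides near $p$ with the block-diagonal linear map

$$J_\theta=\big(V\,\mathrm{diag}(\sigma'(Wp_i))\,W\big)_{i\le n}\in(\mathbb R^{d\times d})^n .$$

The same holds, on a common neighborhood of $p$, for all layers whose second matrix is close to $W$.

**Lemma 10.** *The maps $J_\theta$, for $\theta\in\Theta_0$ regular at $p$, span $(\mathbb R^{d\times d})^n$. Moreover, there are such layers $\vartheta_j,\vartheta_j'$, $1\le j\le D$, for which the vectors $\xi_j=[J_{\vartheta_j},J_{\vartheta_j'}]\,p$ form a basis of $\mathbb R^D$.*

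*Proof.* By homogeneity, the restriction to $\Theta_0$ is harmless. Let $(\Xi_i)_i$ be orthogonal to every $J_\theta$. Taking $V$ with a single non-zero column gives

$$\Big(\sum_i\sigma'(w\cdot p_i)\,\Xi_i\Big)w=0$$

for all $w$ outside the hyperplanes $p_i^\perp$. The matrix in parentheses is constant on each open chamber cut out by these hyperplanes, so it vanishes there. The hyperplanes are distinct, so for each $i$ there are two chambers separated by $p_i^\perp$ alone. Subtracting gives $(1-s)\Xi_i=0$, which proves the first claim.

By bilinearity, the commutators span all $n$-tuples of traceless matrices. A traceless matrix can send $p_i\ne0$ to any vector, which proves the second claim. ∎

**Lemma 11.** *Let $F_0$ be a linear surjection between Euclidean spaces, and let $X$ be uniform on a bounded convex open neighborhood $\Omega$ of $0$. There are $c,C>0$ such that, for every $F$ close enough to $F_0$ in $C^1(\Omega)$, the density of $F(X)$ is at most $C$ everywhere and at least $c$ on $\mathbb B(0,c)$.*

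*Proof.* Choose a linear map $F_1$ such that $(F_0,F_1)$ is an isomorphism. Then $(F,F_1)$ is injective on $\Omega$, with Jacobian bounded above and below. Its image is uniformly bounded and contains a fixed ball around $0$. Change variables and integrate out the second component. ∎

### B.1 Proof of Lemma 5

For a fixed unit vector $h$, the successive states form a martingale. Stop it when its displacement exceeds $\alpha^{1/4}/2$, so that its increments are bounded by $2\alpha\ell^2$. By Azuma's inequality in each coordinate, it stops by time $m$ with probability at most $2d\exp(-c\alpha^{-1/2}\ell^{-10})$.

By (2), all partial compositions are $e^{2\ell^8}$-Lipschitz. The unit sphere has an $e^{-3\ell^8}$-net with at most $e^{C\ell^8}$ points. A union bound over this net and homogeneity give the claim. ∎

### B.2 Proof of Lemma 6

For $\vartheta=(V,W)$, let $\bar\vartheta=(-V,W)$, so that $f_{\bar\vartheta}=-f_\vartheta$. A *program* is a finite sequence of pairs $(\vartheta,t)\in\Theta_0\times(0,\infty)$ with $V\ne0$. Its flow follows each field $f_\vartheta$ in turn for time $t$. A program is *balanced* if every $\vartheta$ receives the same total time as $\bar\vartheta$. The flows of balanced programs form a group of bi-Lipschitz maps.

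We claim that $\mathcal M$ lies in a single orbit of this group. Fix $p\in\mathcal M$, and write $J_j,J_j'$ for the matrices given by Lemma 10. For small $\tau>0$ and small $t\in\mathbb R^D$, the point

$$\prod_{j=1}^D\big(e^{t_jJ_j}e^{\tau J_j'}e^{-t_jJ_j}e^{-\tau J_j'}\big)\,p$$

belongs to the orbit of $p$. Its derivative in $t_j$ at $t=0$ is $\tau\xi_j+O(\tau^2)$. By the inverse function theorem, the orbit contains a neighborhood of $p$. The claim follows because $\mathcal M$ is connected.

By compactness of $\mathcal K^2$, finitely many balanced flows $F_1,\dots,F_N$ have the property required of the $R_i$, with $\eta/2$ in place of $\eta$. Appending pairs $(\vartheta,t),(\bar\vartheta,t)$ does not change a flow. We may thus assume that all $N$ programs use the same finite set of parameters, with the same total times $t_\vartheta=t_{\bar\vartheta}$.

Fix a small $\kappa>0$. For $t_*$ large enough, there are disjoint balls $\mathcal C_\vartheta\subset\Theta_0$, centered at these parameters and of radius at most $\kappa$, with $\mu(\mathcal C_\vartheta)=t_\vartheta/t_*$. Their union is invariant under $V\mapsto-V$. W.o.p., each $\mathcal C_\vartheta$ contains $(t_\vartheta+o(1))/\alpha$ of the layers.

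Given which layers fall in which balls, those outside all the balls satisfy the assumptions of Lemma 5. To define $R_i$, apply these layers first, in their original order. Then follow the $i$-th program, replacing each pair $(\vartheta,t)$ by $(t+o(1))/\alpha$ layers from $\mathcal C_\vartheta$, in such a way that every layer is used once.

Lemma 5 and the usual Grönwall estimate for the Euler scheme give

$$\|R_i(x)-F_i(x)\|\le(C\kappa+o(1))\|x\|,$$

where $C$ depends only on the programs. For $x=R_i^{-1}(y)$, it follows that

$$\|x-F_i^{-1}(y)\|\le\mathrm{Lip}(F_i^{-1})\,(C\kappa+o(1))\,\|x\|.$$

For $\kappa$ small enough, $R_i^{\pm1}$ is therefore within $\eta/2$ of $F_i^{\pm1}$ on $\mathcal K$. ∎

### B.3 Proof of Lemma 7

*(i)* By Lemma 10, there are $W^1,\dots,W^r\in\Omega_0$, regular at $p$, such that the linear map $(V^j)_j\mapsto\sum_jJ_{(V^j,W^j)}$ is onto $(\mathbb R^{d\times d})^n$. Draw the $j$-th layer uniformly from $\Omega_0\times\mathbb B(W^j,\kappa)$. For small $\kappa$ and $\rho$, the composition acts on $\mathbb B(p,\rho)$ as $S=\prod_j(I+\alpha J_{\theta_j})$.

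Condition on the second matrices. As a function of the first matrices, $(S-I)/\alpha$ is within $O(\kappa+\alpha)$ of the above surjection in $C^1$. By Lemma 11, $S=(S_i)_i$ has density at most $C\alpha^{-nd^2}$.

Under (3), complete $y_i,y_i'$ by an orthonormal basis of their orthogonal complement. This gives a bounded matrix $Y_i$ with $|\det Y_i|\ge c\delta$. The map $S_i\mapsto S_iY_i$ has Jacobian $|\det Y_i|^d$, so $(S_iY_i)_i$ has density at most $L^C\delta^{-D}$. Integrating out the last $d-2$ columns, which are bounded, gives the bound for $(Sy,Sy')$. Completing $y_i$ alone gives the bound for $Sy$.

*(ii)* Take $\vartheta_j=(V^j,W^j)$ and $\vartheta_j'$ from Lemma 10. Draw $\theta_j$ uniformly from $\Omega_0\times\mathbb B(W^j,\kappa)$, and $\theta_j'$ uniformly from $\mathbb B(\vartheta_j',\kappa)$. The two settings differ by exchanging the layers within each pair:

$$T_0=\prod_{j=1}^D(I+\alpha J_{\theta_j'})(I+\alpha J_{\theta_j}),\qquad T_1=\prod_{j=1}^D(I+\alpha J_{\theta_j})(I+\alpha J_{\theta_j'}).$$

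Their determinants agree, and $T_1-T_0=\alpha^2\sum_j[J_{\theta_j},J_{\theta_j'}]+O(\alpha^3)$.

Condition on everything except the first matrices $X_j$ of the $\theta_j$. As a function of these, $\alpha^{-2}(Hz-z)$ is within $O(\kappa+\rho+\alpha)$ in $C^1$ of

$$(X_j)_j\longmapsto\pm\sum_j[J_{(X_j,W^j)},J_{\vartheta_j'}]\,p .$$

This linear map is onto, since its range contains every $\xi_j$. Lemma 11 gives both density bounds. ∎

### B.4 Proof of Lemma 8

Let $Q(z,r)=z+\sum_j[-r,r]\,\xi_j$. Fix $\lambda\in(0,1)$ with $Q(0,6\lambda)\subset\mathbb B(0,c_0)$, and set $Q=Q(0,\lambda)$. Decreasing $\rho$ affects neither $c_0$ nor $\lambda$.

*(i)* We may assume that $|\mathbb B(p,\rho)|\le1$. Tile the space by translates of $Q(0,2\lambda\alpha^2)$. The tiles meeting $U$ lie in $\mathbb B(p,\rho)$, so $U$ occupies a fraction at least $|U|$ of one of them, say $\Pi_0$. Set $U_0=U\cap\Pi_0$. With $(T_0,T_1)$ the $j$-th switch counted from the output, define

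$$\Pi_j=T_0^{-1}\Pi_{j-1},\qquad U_j=\Pi_j\cap\big(T_0^{-1}U_{j-1}\cup T_1^{-1}U_{j-1}\big),\qquad a_j=\frac{|U_j|}{|\Pi_j|}.$$

For $j\le k$, the set $\Pi_j$ is the image of $\Pi_0$ under a linear map $I+O(\alpha^{1/2})$. Hence, for some $z_j\in\mathbb B(p,2\rho/3)$,

$$Q(z_j,\lambda\alpha^2)\subset\Pi_j\subset Q(z_j,3\lambda\alpha^2)\subset\mathbb B(p,\rho).$$

In particular the switches act linearly on these sets, and $U_k\subset U'$.

Let $H=T_1T_0^{-1}$. The set $T_0U_j$ consists of the $z\in\Pi_{j-1}$ such that $z$ or $Hz$ lies in $U_{j-1}$. Since $\det H=1$, we have $a_{j-1}\le a_j\le2a_{j-1}$. Let $\mathbb E_{j-1}$ denote expectation given the first $j-1$ switches. As $\Pi_{j-1}$ has diameter less than $c_0\alpha^2$, Lemma 7(ii) yields

$$\mathbb E_{j-1}(a_j-a_{j-1})\ge(1-a_{j-1})\,c_0\alpha^{-2D}|U_{j-1}|\ge c\,a_{j-1}(1-a_{j-1}).$$

Put $\psi_j=(1-a_j)/a_j$. Then $\psi_{j-1}-\psi_j\ge(a_j-a_{j-1})/(2a_{j-1}^2)$, so $\mathbb E_{j-1}\psi_j\le(1-c/2)\psi_{j-1}$. Therefore $\mathbb E\psi_k\le e^{-ck/2}/|U|$. Markov's inequality gives the claim with $\Pi=\Pi_k$ and $c_1=c/4$.

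*(ii)* Fix a small $r_1>0$. We construct one stage for each radius $r=1.1^i\lambda\alpha^2\le r_1$, $i\ge0$. Set

$$m=\big\lfloor\sqrt{r/\lambda}\,/\alpha\big\rfloor\ge1,\qquad\tau=m\alpha,\qquad t=\lambda\tau^2\in[r/4,r].$$

For each $j\le D$, take $m$ layers uniform within distance $\kappa$ of $(\lambda V^j,W^j)$, and $m$ layers uniform within distance $\kappa$ of $\vartheta_j'$. Near $p$, the two runs act as the matrices

$$Y_j=I+\tau\big(\lambda J_{\vartheta_j}+O(\kappa+\tau)\big),\qquad Y_j'=I+\tau\big(J_{\vartheta_j'}+O(\kappa+\tau)\big).$$

For $\omega\in\{0,1\}^D$, let $X_\omega$ be the product over $j$ of $Y_jY_j'$ if $\omega_j=0$, and of $Y_j'Y_j$ if $\omega_j=1$. Then $X_\omega=I+O(\tau)$. Since $[Y_j,Y_j']=[Y_j-I,Y_j'-I]$, we have, for $z\in\mathbb B(p,\rho)$,

$$X_\omega^{-1}z=X_0^{-1}z+t\sum_j\omega_j\xi_j+\tau^2\,O(\kappa+\tau+\rho).$$

Recall that $\tau^2\le r/\lambda$. If $\kappa$, $\rho$, and $r_1$ are small enough in terms of $\lambda$, it follows that

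$$X_\omega^{-1}Q(z,r)\supset Q\Big(X_0^{-1}z+t\sum_j\omega_j\xi_j,\ 0.99\,r\Big).$$

The union of the right-hand sides over $\omega$ is $Q(z',0.99r+t/2)$ for some $z'=z+O(\tau)$. It contains $Q(z',1.1r)$.

Prepend the stages in increasing order of $r$. There are $O(\ell)$ of them, and hence at most $L^C$ settings. The sum of the values of $\tau$ is $O(\sqrt{r_1/\lambda})$, so $O(1/\alpha)$ layers are used. For the same reason, if $r_1$ is small enough in terms of $\rho$, all the sets and trajectories involved stay in $\mathbb B(p,\rho)$, where the linear description is valid. The final set contains some $Q(z'',r_1)$, and therefore a ball of fixed radius $r_*$. ∎

## References

M. Anshelevich and A. Nguyen. Convergence of permuted products of exponentials. arXiv:2504.02681, 2025.

M. Anshelevich and A. Pritchett. The concentration of the product of exponentials around the exponential of the sum. *American Mathematical Monthly*, 130:503–514, 2023.

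L. Babai and P. Erdős. Representation of group elements as short products. *Annals of Discrete Mathematics*, 12:27–30, 1982.

F. Benning, I. Nourdin, and G. Peccati. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.

Y. Cai. Vocabulary for universal approximation: A linguistic perspective of mapping compositions. In *ICML*, 2024.

Y. Cai, G. Chen, and Z. Qiao. Neural networks trained by weight permutation are universal approximators. *Neural Networks*, 187:107277, 2025.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2:901–919, 2020.

G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12:51–62, 1998.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

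P. Marion, A. Fermanian, G. Biau, and J.-P. Vert. Scaling ResNets in the large-depth regime. *Journal of Machine Learning Research*, 26, 2025.

H. Narayanan. On the distribution of random words in a compact Lie group. arXiv:1804.07146, 2018.

H. Park. I dropped a neural net. arXiv:2602.19845, 2026.

A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma, and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. In *NeurIPS*, 2020.

Y. Qiu and R. Suda. Train-by-reconnect: Decoupling locations of weights from their values. In *NeurIPS*, 2020.

A. Veit, M. Wilber, and S. Belongie. Residual networks behave like ensembles of relatively shallow networks. In *NeurIPS*, 2016.
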